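# Safety of Learned Perception without an Invertible Sensor: Sharp Counts of Generic Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety guarantees for perception-based control usually require every measurement to determine the state up to a small error. For a generic smooth sensor on $n$ states this takes $2n+1$ measurements. With fewer, distant states can look identical, and no amount of data removes the worst-case error. We show that safety needs fewer measurements than inversion.

We consider smooth control affine systems with $m<n$ inputs, nondegenerate equilibria, and a compact safe set with a strictly safe state feedback. The goal is safety for all time, from every initial state outside an arbitrarily thin boundary layer. For almost every sensor with at least $n+m+1$ measurements, this is achieved by any bounded perception module that is accurate enough away from the ambiguous states. For a smooth feedback, $n+2$ measurements suffice for sufficiently fine local averaging of generically offset safe inputs. With $n+1$ measurements, kernel regression can have vanishing test error and still be unsafe, but a reweighted regressor is both accurate and safe. If the input matrix has full rank, $2n-m$ measurements suffice to make a generic such safe set exactly invariant. None of these four counts can be lowered for its respective task.

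## 1 Introduction

A robot that acts on learned perception sees its state through a measurement model, such as a camera followed by a feature extractor. When there are few features, different states can produce the same measurement. This is known as perceptual aliasing [1]. The aliased states may occupy no volume, so that a test set never reveals them. Safety, however, concerns every trajectory, and feedback can steer trajectories onto a set of zero volume and hold them there.

Control Barrier Functions (CBFs) [2] certify safety through set invariance. Dean, Taylor, Cosner, Recht and Ames [3] introduced Measurement-Robust CBFs (MR-CBFs), which tolerate a bounded estimation error, and related that bound to the density of training data (see also [4]). They assume that the measurement model has a Lipschitz left inverse. Recent filters treat more general uncertainty sets [5, 6] or use observers with error bounds [7]. Sun et al. [8] allow non-invertible perception by enforcing the barrier condition over a confidence set, and note that synthesis can fail when very different states are confused. Mootz et al. [9] transfer certificates through a lossy encoder, at the cost of a margin for the variation of safety across confused states. In these approaches, the guarantee is governed by the worst-case ambiguity.

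We ask how many measurements are needed for a learned, memoryless controller to be safe *despite* an ambiguity that stays large. Embedding theory answers the corresponding question for estimation. A generic map into $\mathbb R^{2n+1}$ is an embedding [10, 11], and a generic map into $\mathbb R^{n+1}$ is injective on a set of full measure [11, 12]. The counts for safety are in general different from both.

| Requirement on a generic sensor | Measurements | Result |
|---|---|---|
| The state can be recovered everywhere | $2n+1$ | [10] |
| A generic safe set can be made exactly invariant | $2n-m$ | Theorem 2 |
| Every module accurate away from ambiguous states is safe | $n+m+1$ | Theorem 1 |
| Every fine local average of safe inputs is safe | $n+2$ | Theorem 3 |
| Some controller is safe and has small test error | $n+1$ | Theorem 4 |

The last three rows assume nondegenerate equilibria and give up an arbitrarily thin layer of initial states. The last two use a smooth feedback with a small generic offset. The second assumes a full-rank input matrix.

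We make three contributions. First, we prove infinite-horizon safety for learned controllers whose worst-case error does not tend to zero. Second, we identify a failure of kernel regression at $n+1$ measurements and repair it. Third, we show that each count is sharp. Our dimension counts follow a strategy used by Gauthier and Kupka [13] for observability with more outputs than inputs, and by Chitour, Jean and Trélat [14] for singular curves. We are not aware of earlier counts of this kind for safety.

Section 2 fixes the setting. Section 3 treats general perception modules and exact invariance, and Section 4 treats local averaging. Section 5 gives the counterexamples. Proofs are in the appendices.

## 2 Background

This section defines the notions of safety and genericity that we use. The system is

$$\dot x=F(x,u)\triangleq f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad 1\le m<n, \tag{1}$$

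with $f$ and $g$ smooth, meaning $C^\infty$. Training states lie in a closed cube $X\subset\mathbb R^n$. For a smooth function $h$, write

$$\mathcal C_\eta\triangleq\{x\in X:h(x)\ge\eta\},\qquad \mathcal C\triangleq\mathcal C_0 .$$

We always require the safe set $\mathcal C$ to lie in $\operatorname{Int}X$. The controller sees only $y=p(x)$, where the sensor $p:\mathbb R^n\to\mathbb R^k$ is smooth. Controllers and perception modules are locally Lipschitz. Those that act on $y$ need only be defined near $p(X)$.

**Definition 1 (Strict safety and $\eta$-safety).** A state feedback $\pi$ is *strictly safe* for $h$ if $Dh(x)F(x,\pi(x))>0$ at every $x\in X$ with $h(x)=0$. An output feedback $\kappa$ is *$\eta$-safe* if every trajectory of $\dot x=F(x,\kappa(p(x)))$ starting in $\mathcal C_\eta$ stays in $\mathcal C$ for all $t\ge0$.

For example, a locally Lipschitz feedback that satisfies the MR-CBF inequality of [3] with positive constant parameters is strictly safe.

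**Assumption 1 (Nondegenerate equilibria).** If $x\in X$ and $F(x,u)=0$, then the full Jacobian $DF(x,u)$ has rank $n$.

The equilibria $(x,u)$ over $X$ then lie in an $m$-dimensional manifold $\mathcal E$. The assumption holds if the linearization at each equilibrium is stabilizable. By Sard's theorem, it also holds after adding almost any constant vector to $f$. It excludes driftless systems.

**Definition 2 (Almost every sensor, after [11]).** A property holds for *almost every* $p$ if, for each smooth $p_0$, it holds for $p=p_0+P$ for Lebesgue almost every polynomial map $P$ of degree at most $(n+1)^3$. The same convention applies to pairs $(h,p)$.

## 3 Safety with Non-Invertible Measurement Models

This section considers a state feedback driven by a learned estimate $\hat x=\hat q(y)$, without assuming that an exact inverse of $p$ exists.

The *fiber* of $x\in X$ is $\{x'\in X:p(x')=p(x)\}$. We call $x$ *aliased* if its fiber contains another point, and *critical* if $Dp(x)$ is not injective. The *ambiguous set* $\mathcal A\subset X$ consists of the aliased and critical states. It is closed, since a limit of aliased states is either aliased or a point where $p$ is not locally injective.

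At one of any two states in a fiber, every estimator errs by at least half their distance. We therefore ask for accuracy only away from $\mathcal A$, where $p$ has a locally Lipschitz inverse.

**Definition 3 (Accurate module).** A module $\hat q$ with values in $X$ is *$\gamma$-accurate* if

$$\|\hat q(p(x))-x\|\le\gamma\qquad\text{for all }x\in X\text{ with }\operatorname{dist}(x,\mathcal A)\ge\gamma .$$

Near $\mathcal A$ the module may report any state in $X$. Its Lipschitz constant is unrestricted, and the controller is not told when the estimate is wrong.

**Theorem 1.** *Let Assumption 1 hold and let $k\ge n+m+1$. For almost every $p$:*

1. *Every trajectory of (1) in $X$, under any bounded measurable input, spends zero time in $\mathcal A$.*
2. *For every $h$, every strictly safe $\pi$ and every $\eta>0$, there is $\gamma>0$ such that $\pi\circ\hat q$ is $\eta$-safe for all $\gamma$-accurate modules $\hat q$.*

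The proof is in Appendix C. Informally, the aliased states have codimension $k-n$. Staying among them imposes $k-n$ constraints at each instant, and there are only $m$ inputs with which to meet them. The proof must also handle singularities of $\mathcal A$ and inputs that are merely measurable.

Theorem 1 allows a trajectory to move briefly in an unsafe direction. This is not permitted if $\mathcal C$ itself must be invariant, and the count changes.

**Theorem 2.** *Let $g$ have rank $m$ on $X$ and let $k\ge2n-m$. For almost every pair $(h,p)$, if $\mathcal C\subset\operatorname{Int}X$ and some state feedback is strictly safe, then there is a smooth $\kappa$ such that $\kappa\circ p$ is strictly safe. In particular, $\kappa$ renders $\mathcal C$ forward invariant.*

The number of inputs enters the two theorems with opposite signs. More inputs make it easier to find one action that suits several confused states. They also give a faulty module more ways to keep the system confused.

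## 4 Learning with Fewer Measurements

This section removes the dependence on $m$ by regressing the safe input directly on the measurement.

**Definition 4 (Averaging controller).** An output feedback $\kappa$ is *$\gamma$-averaging for $\pi$* if, for every $y\in p(X)$,

$$\operatorname{dist}\Big(\kappa(y),\ \operatorname{conv}\{\pi(x):x\in X,\ \|p(x)-y\|\le\gamma\}\Big)\le\gamma .$$

The main example is the Nadaraya–Watson regressor, a version of which motivates the error model of [3]. Fix a smooth radial kernel $\psi:\mathbb R^k\to[0,1]$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. Take training states $x_i$ on the grid $X\cap\gamma^2\mathbb Z^n$, let $y_i=p(x_i)$, and set

$$\kappa_\gamma(y)=\frac{\sum_i w_i(y)\,\pi(x_i)}{\sum_i w_i(y)},\qquad w_i(y)=\psi\Big(\frac{y-y_i}{\gamma}\Big). \tag{2}$$

For small $\gamma$, this is smooth near $p(X)$ and $\gamma$-averaging. The outer tolerance in Definition 4 leaves room for averaged label noise.

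**Theorem 3.** *Let Assumption 1 hold, let $\pi$ be smooth and strictly safe, and let $k\ge n+2$. For almost every $p$ and almost every sufficiently small offset $c\in\mathbb R^m$, the following holds. For each $\eta>0$ there is $\gamma>0$ such that every $\gamma$-averaging controller for $\pi+c$ is $\eta$-safe.*

The proof is in Appendix C. A fiber with $j$ points imposes $(j-1)(k-n)$ constraints, while an average of $j$ labels has only $j-1$ degrees of freedom.

At $k=n+1$ these numbers agree. Aliased states can then form a hypersurface on which the averaged input opposes crossing. Trajectories slide along this wall, as in a Filippov sliding mode [15], and can be carried out of $\mathcal C$.

To open gaps in the wall, we let the weights favor different states on alternating stripes of measurement space. With superscripts denoting coordinates, set

$$w_i(y)=\psi\Big(\frac{y-y_i}{\gamma}\Big)\exp\Big(\frac1{\sqrt\gamma}\sum_{l=1}^n x_i^l\,\sin\frac{l\,y^1}{\sqrt\gamma}\Big). \tag{3}$$

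The wall has thickness of order $\gamma$, and the stripes have width of order $\sqrt\gamma$. A sliding trajectory that enters a stripe favoring its own state therefore has time to cross.

**Theorem 4.** *Let Assumption 1 hold, let $\pi$ be smooth and strictly safe, and let $k\ge n+1$. For almost every $p$ and every $\eta>0$, there is a smooth $\eta$-safe output feedback $\kappa$ with*

$$\int_X\|\kappa(p(x))-\pi(x)\|^2\,dx\le\eta . \tag{4}$$

*It remains $\eta$-safe under all sufficiently small bounded errors in $y$. For $k=n+1$, one can use (2) with the weights (3), after adding a small offset to the labels and modifying them on a set of small volume.*

The proof is in Appendix D.

## 5 Sharpness Results

This section shows that each count is needed, already for stabilizable linear systems. The main example is a linearized inverted pendulum padded with extra coordinates. Its state is $(\theta,v,w)\in\mathbb R\times\mathbb R^m\times\mathbb R^{n-m-1}$, and

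$$\dot\theta=v_1,\qquad \dot v=\theta e_1+u,\qquad \dot w=-w. \tag{5}$$

Take $X=[-2,2]^n$ and

$$\pi=-2\theta e_1-v,\qquad h=1-\theta^2-\theta v_1-\|v\|^2-\|w\|^2 .$$

Assumption 1 holds. Under $\pi$ we have $\dot h\ge1-h$, so $\pi$ is strictly safe.

**Theorem 5.** *Let $1\le m<n$. For (5), each of statements 1–3 holds on a nonempty $C^1(X)$-open set of smooth sensors.*

1. *With $k=n+m$: for every $\gamma>0$, there is a $\gamma$-accurate module $\hat q$ such that $\pi\circ\hat q$ is not $\frac12$-safe.*
2. *With $k=n+1$: for all small $c$ and all sufficiently small $\gamma$, the regressor (2) for $\pi+c$ drives every state in $\mathcal C\cap\{\theta>0.1,\ v_1>0.2\}$ out of $\mathcal C$.*
3. *With $k=n$: the integral in (4) has a positive lower bound over all $\kappa$.*

*In addition:*

4. *With $k=2n-m-1$, there are a stabilizable linear system with $\operatorname{rank}g=m$ and a nonempty $C^2(X)$-open set of pairs $(h,p)$ for which a strictly safe state feedback exists, but no output feedback renders $\mathcal C$ forward invariant.*

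The proof is in Appendix E. For $n=2$, the sensor in statement 2 is any small perturbation of

$$p(\theta,v)=(\theta v,\ v^2,\ v^3-0.01\,v).$$

For almost every such perturbation, $\mathcal A$ has zero volume. The mean-square error of (2) relative to its labels therefore tends to zero. Nevertheless, the learned controller cannot brake through $v\approx0.1$, and the pendulum falls however fine the grid is. Since $\pi$ is linear, the same happens if one regresses the state and then applies $\pi$.

## 6 Conclusion

For generic sensors and nondegenerate equilibria, a learned controller can be safe although its worst-case perception error stays large. The number of measurements needed depends on what the learner may do at ambiguous states. It is $n+m+1$ for arbitrary bounded behavior, $n+2$ for local averaging, and $n+1$ for a designed average.

Two questions remain. The resolution $\gamma$ comes from a compactness argument, so we obtain no explicit sample complexity. Also, the lower bound for Theorem 4 uses the accuracy requirement (4). We do not determine how few measurements suffice for $\eta$-safety if the controller may differ from $\pi$ everywhere.

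## Appendix A: Motion along the Ambiguous Set

This appendix bounds how a Lipschitz curve can move inside $\mathcal A$. We use two standard facts.

**(S) Parametric transversality [16].** Consider $b$ smooth equations in an unknown on an $a$-dimensional manifold, depending smoothly on a Euclidean parameter. Suppose the derivative in the parameter is onto at every solution. Then, for almost every parameter, the solutions form a manifold of dimension $a-b$. In particular, there are none if $a<b$ and countably many if $a=b$.

**(I) Interpolation.** Polynomials of degree at most $j(r+1)-1$ realize arbitrary Taylor expansions of order $r$ at any $j$ distinct points.

Throughout this appendix, $k\ge n+1$. Apply (S), with parameter $P$, to the equations $p(x_i)=p(x_1)$ at distinct points, and to $Dp(x)e=0$ with $\|e\|=1$. For almost every $p$ we obtain:

- Fibers have at most $n+1$ points, since $n(n+2)<(n+1)k$.
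- $\mathcal A$ has zero volume, since it is covered by images of manifolds of dimensions $2n-k$ and $2n-1-k$.

When the data below depend smoothly on an offset $c$, we include $c$ among the parameters. The conclusions then hold for almost every $(p,c)$.

### A.1 Overdetermined conditions

Let $R$ be a ring of smooth functions on a Euclidean space that contains $1$ and is closed under partial differentiation. Define

$$T_z(R)\triangleq\bigcap\{\ker D\phi(z):\phi\in R,\ \phi(z)=0\}.$$

This plays the role of a tangent space for zero sets that may be singular.

Let $1\le j\le n+1$. Write $z=(x_1,\dots,x_j)\in(\mathbb R^n)^j$ and $J(z)=(Dp(x_1),\dots,Dp(x_j))$. A *template* consists of integers $a<b$, a velocity $v(z,w)=(v_1,\dots,v_j)\in(\mathbb R^n)^j$, and a linear map $E(z,w):(\mathbb R^{k\times n})^j\to\mathbb R^b$. Both $v$ and $E$ are affine in $w\in\mathbb R^a$, with coefficients that are smooth in $z$ and independent of $p$. Call $(z,w)$ *regular* if the $x_i$ are distinct, all $v_i$ are nonzero, and $E(z,w)$ is onto.

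**Lemma 1.** *Fix a template. For almost every $p$, and any $R$ as above containing the entries of $J$ and the coefficients of $v$ and $E$, there is no regular $(z,w)$ with*

$$v(z,w)\in T_z(R),\qquad E(z,w)J(z)=0. \tag{6}$$

*Proof.* We first exclude solutions of high order along curves. Let $r=jn+1$. Take $z$ and a polynomial curve $w(s)$ of degree less than $r$, with $(z,w(0))$ regular. Let $\zeta$ solve $\zeta'=v(\zeta,w(s))$ with $\zeta(0)=z$. The condition

$$E(\zeta(s),w(s))\,J(\zeta(s))=O(s^r) \tag{7}$$

consists of $br$ smooth equations in $jn+ar<br$ unknowns.

These equations are affine in $P$, and we check that their linear part is onto. Each $\zeta_i$ has nonzero velocity, so it is a coordinate axis in some local chart. Hence the Taylor coefficients of $DP(\zeta_i(s))$ of order less than $r$ can be set arbitrarily by choosing the order-$r$ expansion of $P$ at $x_i$. By (I) this can be done for all $i$ at once, because $j(r+1)-1\le(n+1)^3$. Since $E(z,w(0))$ is onto, the coefficients in (7) can then be set one order at a time. By (S), for almost every $p$, (7) has no solution.

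Now suppose a regular solution of (6) exists. Let $S$ be the ring of germs at $z$ of quotients $\phi_1/\phi_2$, with $\phi_1,\phi_2\in R$ and $\phi_2(z)\ne0$. It is closed under differentiation, and its values at $z$ form a subfield $\mathbb K\subset\mathbb R$.

For this fixed $z$, (6) is a system of affine equations in $w$ with coefficients in $\mathbb K$. By Gaussian elimination, its solutions in $\mathbb K^a$ are dense among its real solutions. Regularity is an open condition, so we may assume $w=W(z)$ with $W\in S^a$.

The vector field $V=v(\cdot,W(\cdot))$ acts as a derivation of $S$. Since $V(z)\in T_z(R)$, it maps germs in $S$ that vanish at $z$ to germs that vanish at $z$. By iteration, every such germ vanishes to infinite order along the integral curve $\zeta$ of $V$ through $z$. This applies to the entries of $E(\cdot,W(\cdot))J(\cdot)$. The Taylor polynomial of $W(\zeta(s))$ of degree $r-1$ therefore solves (7), a contradiction. ∎

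### A.2 Lipschitz curves

**Lemma 2.** *Fix $1\le j\le n+1$ and smooth maps $G_1,\dots,G_q:(\mathbb R^n)^j\to\mathbb R^n$. For almost every $p$, every Lipschitz curve $x(\cdot)$ has the following property at almost every $t$. Suppose $z=(x_1,\dots,x_j)$ consists of distinct points with the same measurement, $x_1=x(t)$, and*

$$0\ne\dot x(t)\in\operatorname{span}\{G_1(z),\dots,G_q(z)\}.$$

*Then, with $y(t)=p(x(t))$:*

- *(a) $\dot y(t)$ lies in the range of every $Dp(x_i)$.*
- *(b) $q>(j-1)(k-n)$.*
- *(c) If $j=1$ and $Dp(x_1)$ is not injective, then $q>k-n+1$.*
- *(d) If $k=n+1$ and $j=q=2$, then $\dot y^1(t)\ne0$ and $\det[\,Dp(x_1)G_1(z),\ Dp(x_2)\,]\ne0$.*

*Proof.* Let $R$ be generated by $1$, the components of the $p(x_i)$ and the $G_l$, and all their partial derivatives. It is countable. Let $R_1$ be the ring on $\mathbb R^n$ generated in the same way by $p$ alone.

Apply Lemma 1 to the one-point template $v=w\in\mathbb R^n$, $EJ=Jw$, which has $a=n<k=b$. It shows that $Dp(x)$ is injective on $T_x(R_1)$ for every $x$.

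Let the $x_i$ have a common measurement and let $\xi\in T_z(R)$. Then $\xi_i\in T_{x_i}(R_1)$ and

$$Dp(x_i)\xi_i=Dp(x_1)\xi_1\quad\text{for all }i. \tag{8}$$

Hence, if one $\xi_i$ vanishes, they all do.

*Lifting the velocity.* Choose finitely many functions in $R$ that vanish at $z$ and whose differentials there are independent, with common kernel $T_z(R)$. In a small ball with rational center and radius containing $z$, their zero set is a manifold $N$. The projection $z\mapsto x_1$ is injective on $T_zN=T_z(R)$. If the ball is small enough, it therefore embeds $N$ onto a submanifold $N'\subset\mathbb R^n$.

Only countably many manifolds $N$ arise as $z$ varies. For each of them, $\dot x(t)$ is tangent to $N'$ at every time of differentiability that is a non-isolated point of $\{t:x(t)\in N'\}$. The isolated points are countable. So, outside one null set of times, every $z$ in the statement admits $\xi\in T_z(R)$ with $\xi_1=\dot x(t)$. All $\xi_i$ are nonzero, and (8) proves (a).

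*Counting.* Rescale $\xi$ so that one coefficient in $\xi_1=\sum_l w_lG_l(z)$ equals $1$. We use templates with $v_1=\sum_lw_lG_l$. Their unknowns are the other $q-1$ coefficients and the vectors $v_2,\dots,v_j$. Their equations include $J_iv_i-J_1v_1=0$ for $i\ge2$, where $J_i$ is the $i$th matrix argument of $E$.

A failure of (b), (c) or (d) gives a solution of (6) for the corresponding row below. Here $e\in\mathbb R^n$ and the row vector $\mu\in\mathbb R^k$ each have one coordinate fixed at $1$. There are finitely many choices of normalization.

| Failure of | Added unknowns | Added equations | $a$ | $b$ |
|---|---|---|---|---|
| (b) | none | none | $q-1+(j-1)n$ | $(j-1)k$ |
| (c) | $e$ | $J_1e=0$ | $q+n-2$ | $k$ |
| (d), first claim | none | $(J_1v_1)^1=0$ | $n+1$ | $n+2$ |
| (d), second claim | $\mu$ | $\mu J_2=0,\ \mu J_1G_1=0$ | $2n+1$ | $2n+2$ |

In each case $a<b$. In the first three rows, $E$ is onto because $e$ and the $v_i$ are nonzero.

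For the last row, apply (b) to $G_1$ alone and to $G_2$ alone. It shows that $v_1$ is a multiple of neither, so $v_1$ and $G_1(z)$ are independent. We can then choose $J_2$ to set $\mu J_2$, and choose $J_1$ to set the remaining equations. So $E$ is onto here too. Lemma 1 excludes all four cases. ∎

## Appendix B: From Limit Trajectories to Safety

This appendix converts convergence on a finite horizon into safety for all time. It uses the classical device from converse Lyapunov theory of averaging a function along a flow.

Let $\pi_\nu$ be a sequence of Lipschitz feedbacks, uniformly bounded on $X$. Let $K(x)$ be compact convex sets such that

$$\operatorname{dist}(\pi_\nu(x_\nu),K(x))\to0\quad\text{whenever }x_\nu\to x\text{ in }X. \tag{9}$$

A *limit curve* is a uniform limit, on a compact time interval, of trajectories in $X$ of a subsequence of the $\pi_\nu$.

**Lemma 3.** *Every limit curve is Lipschitz and satisfies $\dot x\in F(x,K(x))$ almost everywhere.*

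*Suppose further that $\pi$ is strictly safe for $h$, that $Z\subset X$ is closed and countable, and that every limit curve in $\operatorname{Int}X\setminus Z$ is a trajectory of $\pi$. Then, for each $\eta>0$ and all large $\nu$, there is a continuous $h_\nu$ such that, within $X$,*

$$\mathcal C_\eta\subset\{h_\nu>0\},\qquad\{h_\nu\ge0\}\subset\mathcal C,$$

*and $\dot h_\nu>0$ under $\pi_\nu$ wherever $h_\nu=0$. Thus $\{h_\nu\ge0\}$ is forward invariant. If $\pi_\nu$ is smooth, so is $h_\nu$.*

*Proof.* Along a subsequence, the inputs converge weakly in $L^2$ to some $u$. Since $F$ is affine in the input, $\dot x=F(x,u)$. By Mazur's lemma, convex combinations of tails of the input sequence converge to $u$ almost everywhere. Then (9) gives $u(t)\in K(x(t))$.

For the second claim, note that $h(Z)$ is compact and countable. Choose small $s,\delta>0$ with $[s-2\delta,s+2\delta]\subset(0,\eta)$ such that the shell

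$$\Sigma=\{x\in X:|h(x)-s|\le2\delta\}$$

misses $Z$, and $\dot h>0$ on $\Sigma$ under $\pi$.

Multiply the closed-loop fields by a fixed smooth cutoff that equals $1$ near $\mathcal C$ and is supported in $\operatorname{Int}X$. Let $\Phi^\nu_t$ be the resulting flows. Their speeds are uniformly bounded, so there is $T>0$ such that $h$ changes by at most $\delta$ within time $T$ along all of them. Define

$$h_\nu(x)=\frac1T\int_0^Th(\Phi_t^\nu x)\,dt-s,\qquad\text{so that}\qquad \dot h_\nu(x)=\frac{h(\Phi^\nu_Tx)-h(x)}T .$$

The two inclusions follow from $|h_\nu-(h-s)|\le\delta$.

Suppose that $h_\nu(x_\nu)=0$ and $\dot h_\nu(x_\nu)\le0$ for infinitely many $\nu$. The trajectories from $x_\nu$ stay in $\Sigma$ on $[0,T]$. By Arzelà–Ascoli they have a limit curve in $\Sigma$ with $h(x(T))\le h(x(0))$. This curve is a trajectory of $\pi$, which contradicts the choice of $\Sigma$. ∎

## Appendix C: Proofs of Theorems 1–3

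### C.1 Proof of Theorem 1

The velocity of any trajectory lies in the span of $f$ and the columns of $g$. These are $q=m+1\le k-n$ vector fields. Apply Lemma 2(b) with $j=2$, and Lemma 2(c) with $j=1$. They show that $\dot x(t)=0$ for almost every $t$ with $x(t)\in\mathcal A$.

For almost every $p$, however, $\mathcal A$ contains no equilibrium state. An aliased equilibrium solves the $k$ equations $p(x)=p(x')$ in the $m+n<k$ unknowns $(x,u)\in\mathcal E$ and $x'\ne x$. A critical equilibrium solves $Dp(x)e=0$ in $m+n-1$ unknowns. By (S), neither exists. This proves statement 1.

If statement 2 failed, there would be $\gamma_\nu$-accurate modules $\hat q_\nu$, with $\gamma_\nu\to0$, none of which gives $\eta$-safety. Put $\pi_\nu=\pi\circ\hat q_\nu\circ p$. Condition (9) holds with $K(x)=\{\pi(x)\}$ off $\mathcal A$, and with $K(x)$ a fixed large ball on $\mathcal A$. By statement 1, every limit curve is a trajectory of $\pi$. Lemma 3 with $Z=\emptyset$ gives a contradiction. ∎

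### C.2 Proof of Theorem 2

Write $L_fh=Dh\,f$ and $L_gh=Dh\,g$. For $2\le j\le m+2$, consider

$$h(x_i)=0,\qquad p(x_i)=p(x_1),\qquad\sum_{i=1}^j\lambda_iL_gh(x_i)=0. \tag{10}$$

The unknowns are distinct points $x_i$ at which $g$ has rank $m$, and positive weights $\lambda_i$ summing to one. By (I), the derivative in the polynomial perturbations of $(h,p)$ is onto. The number of equations exceeds the number of unknowns by

$$\big(j+(j-1)k+m\big)-\big(jn+j-1\big)=(j-1)(k-n)+m+1-n\ge1.$$

So (10) has no solution for almost every $(h,p)$.

Fix $y$ for which $\Gamma_y=\{x\in X:h(x)=0,\ p(x)=y\}$ is nonempty. Let $Q\subset\mathbb R^{1+m}$ be the convex hull of the compact set $(L_fh,L_gh)(\Gamma_y)$. We claim that $Q$ misses the ray $(-\infty,0]\times\{0\}$. Otherwise, Carathéodory's theorem writes a point of the ray as a convex combination, with positive weights, of $j\le m+2$ such vectors. The case $j=1$ contradicts the existence of a strictly safe feedback. The case $j\ge2$ solves (10).

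Strict separation gives $u_0\ge0$ and $u\in\mathbb R^m$ with $u_0L_fh+L_gh\,u>0$ on $\Gamma_y$. Increasing $u_0$ slightly and dividing by it, we obtain one input for which $\dot h>0$ on all of $\Gamma_y$. By compactness, this input also works for nearby measurements. The condition is convex in the input, so a partition of unity on $\mathbb R^k$ gives $\kappa$. ∎

### C.3 Proof of Theorem 3

For small $c$, the feedback $\pi_c=\pi+c$ is strictly safe. Take any sequence of $\gamma_\nu$-averaging controllers $\kappa_\nu$ for $\pi_c$, with $\gamma_\nu\to0$. By compactness, $\pi_\nu=\kappa_\nu\circ p$ satisfies (9) with

$$K(x)=\operatorname{conv}\{\pi_c(x'):x'\text{ in the fiber of }x\}.$$

Consider a limit curve at a time when its fiber is $\{x_1,\dots,x_j\}$, with $x_1=x(t)$ and $2\le j\le n+1$. At almost every such time, its velocity lies in the span of $G_l=F(x_1,\pi_c(x_l))$, $l=1,\dots,j$. Since $j\le2(j-1)\le(j-1)(k-n)$, Lemma 2(b) shows that the velocity is zero at almost every such time.

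A zero velocity gives $(x_1,u)\in\mathcal E$ and weights $\lambda_l$ summing to one with

$$u=c+\sum_l\lambda_l\pi(x_l),\qquad p(x_l)=p(x_1). \tag{11}$$

These are $m+(j-1)k$ equations in $m+(j-1)(n+1)$ unknowns, and their derivative in $(c,P)$ is onto. Since $k\ge n+2$, there is no solution for almost every $(p,c)$.

So every limit curve is unaliased at almost every time, and is a trajectory of $\pi_c$. By Lemma 3, $\kappa_\nu$ is $\eta$-safe for large $\nu$. The sequence was arbitrary, which proves the theorem. ∎

## Appendix D: Proof of Theorem 4

A $\gamma$-averaging controller for a continuous feedback converges to that feedback off the null set $\mathcal A$ as $\gamma\to0$. By bounded convergence, it also converges in $L^2(X)$. For a smooth controller, Lemma 3 gives a smooth barrier with a strict inequality on a compact set, and this inequality persists under small errors in $y$.

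For $k\ge n+2$, the theorem therefore follows from Appendix C.3 applied to (2). Assume from now on that $k=n+1$.

Fix a countable family of smooth functions $\chi:\mathbb R^n\to[0,1]$ with the following property. For every compact set and every open neighborhood of it, some $\chi$ equals $1$ on the set and is supported in the neighborhood. Put

$$\pi_{c,\chi}=c+(1-\chi)\pi .$$

Since the family is countable, almost every $(p,c)$ satisfies all the applications of (S) and Lemma 2 below, for all $\chi$ at once. For almost every $p$, we can thus fix a suitable $c$ as small as we like, and afterwards choose $\chi$ depending on $p$.

### D.1 Fibers with three or more points

Let $\mathcal T\subset\mathcal A$ be the closure of the set of states whose fiber has at least three points. Taking limits of triples shows that each $x\in\mathcal T$ is of one of three types:

1. Its fiber has at least three points.
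2. It is critical.
3. Its fiber contains a different point that is critical.

Choose $\chi_\nu$ equal to $1$ on $\mathcal T$ and supported within distance $1/\nu$ of it. The feedbacks $\pi_{c,\chi_\nu}$ satisfy (9), with $K(x)=\{\pi_c(x)\}$ off $\mathcal T$ and $K(x)=\operatorname{conv}\{c,\pi_c(x)\}$ on $\mathcal T$.

Apply Lemma 2 to $G_1=F(x_1,\pi_c(x_1))$ and $G_2=F(x_1,c)$. Part (b) with $j=3$, part (c), and the determinant in part (d) handle the three types respectively. So a limit curve has zero velocity at almost every time that it spends in $\mathcal T$.

The set $Z_1=\{x\in\mathcal T:0\in F(x,K(x))\}$ is closed. Its aliased points come from solutions of

$$u=c+\lambda\pi(x),\qquad p(x)=p(x'),\qquad\text{with }(x,u)\in\mathcal E,\ x'\ne x .$$

There are $m+n+1$ equations and equally many unknowns. For critical points, replace the second equation by $Dp(x)e=0$, which leaves one unknown fewer. By (S), $Z_1$ is countable.

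Limit curves avoiding $Z_1$ are trajectories of $\pi_c$. By Lemma 3, for large $\nu$ the feedback $\tilde\pi=\pi_{c,\chi_\nu}$ is strictly safe for a smooth $\tilde h$. Moreover, for some $\tilde\eta>0$,

$$\mathcal C_\eta\subset\{\tilde h\ge\tilde\eta\},\qquad\{\tilde h\ge0\}\subset\mathcal C$$

within $X$. Since $\mathcal T$ is compact and null, $\tilde\pi$ is as close to $\pi$ in $L^2(X)$ as we wish, for small $c$ and large $\nu$. It equals $c$ on every fiber with three or more points.

### D.2 Fibers with two points

Let $\kappa_\gamma$ be the regressor with labels $\tilde\pi(x_i)$ and weights (3), and let $\gamma\to0$ along a sequence. Condition (9) holds with $K(x)$ the convex hull of $\tilde\pi$ over the fiber of $x$.

The set $Z_2=\{x\in X:0\in F(x,K(x))\}$ is closed. It is also countable. Indeed, (11), with $(1-\chi)\pi$ in place of $\pi$, now has as many equations as unknowns for every $j\ge1$.

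By Lemma 3 applied to $\tilde h$, it remains to show that each limit curve $x(\cdot)$ in $\operatorname{Int}X\setminus Z_2$ is a trajectory of $\tilde\pi$. Such a curve has nonzero velocity almost everywhere. Also, $K(x)=\{\tilde\pi(x)\}$ unless the fiber has exactly two points.

Suppose that the fiber has exactly two points on a set of times of positive measure. Choose an interior time $t_*$ in this set at which Lemma 2 applies with $G_l=F(x_1,\tilde\pi(x_l))$. Here the fiber is $\{x_1,x_2\}$ and $x_1=x(t_*)$.

By Lemma 2(d), $p$ embeds a neighborhood of $x_2$ into a hypersurface $\{\rho=0\}$, where $\rho$ is smooth near $p(x_1)$ and $D\rho\ne0$. Put $\phi=\rho\circ p$. By parts (a) and (d), we can choose the sign of $\rho$ so that

$$D\phi(x_1)F(x_1,\tilde\pi(x_1))>0,\qquad \tfrac{d}{dt}\phi(x(t))\big|_{t_*}=0,\qquad \dot y^1(t_*)\ne0. \tag{12}$$

The function $\sum_l(x_1^l-x_2^l)\sin ls$ is odd and not identically zero, so it is positive somewhere. Hence there are disjoint balls $U_1\ni x_1$ and $U_2\ni x_2$, an interval $I\subset(0,2\pi)$, and constants $\beta,\delta,L>0$ such that:

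- $D\phi(x)F(x,\tilde\pi(x'))\ge2\beta$ for $x,x'\in U_1$;
- $\sum_l(x^l-x'^l)\sin ls\ge\delta$ for $x\in U_1$, $x'\in U_2$ and $s\in I$;
- $\rho$ vanishes on $p(U_2)$ and is $L$-Lipschitz on a ball containing $p(U_1\cup U_2)$.

By compactness there is a smaller ball $U\ni x_1$ such that, for small $\gamma$ and $x\in U$, all training states with nonzero weight at $p(x)$ lie in $U_1\cup U_2$. For small $\gamma$, the closed loop then satisfies $\dot\phi\ge\beta$ at $x\in U$ in each of two cases.

- **Outside the wall: $|\phi(x)|>L\gamma$.** No training state in $U_2$ has nonzero weight.
- **In a favorable stripe: $p^1(x)/\sqrt\gamma\in I+2\pi\mathbb Z$.** The training state nearest to $x$ lies in $U_1$ and has kernel value $1$. Relative to its weight, the total weight in $U_2$ is $O(\gamma^{-2n}e^{-\delta/\sqrt\gamma})$, which tends to zero.

Fix a small $\tau>0$, so that the approximating trajectories stay in $U$ on $[t_*,t_*+\tau]$. Let $M$ bound $|\dot y^1|$ along them, uniformly in $\gamma$ and $\tau$. Since $\phi$ increases outside the wall, the times at which $|\phi|\le L\gamma$ form a single, possibly empty, interval.

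On that interval, $y^1$ changes by at most $4\pi\sqrt\gamma$. Otherwise the trajectory would traverse a whole favorable stripe. That takes time at least $|I|\sqrt\gamma/M$, during which $\phi$ would gain at least $\beta|I|\sqrt\gamma/M$. For small $\gamma$ this exceeds $2L\gamma$, which is impossible inside the wall.

Let $\ell$ be the time spent outside the wall. The increments over $[t_*,t_*+\tau]$ satisfy

$$\Delta\phi\ge\beta\ell-2L\gamma,\qquad|\Delta y^1|\le M\ell+4\pi\sqrt\gamma .$$

Eliminating $\ell$ and letting $\gamma\to0$ gives $\Delta\phi\ge(\beta/M)|\Delta y^1|$ along the limit curve. Dividing by $\tau$ and letting $\tau\to0$ contradicts (12). ∎

## Appendix E: Proof of Theorem 5

For (5), the safe set lies in the ball of radius $\sqrt2$. Put $a=0.1$ and

$$p_*=(\theta v_1,\ v_1^2,\ v_1^3-a^2v_1,\ v_2,\dots,v_m,\ w)\in\mathbb R^{n+1}.$$

This map is an embedding on each of $\{v_1>0\}$ and $\{v_1<0\}$. Let $\sigma$ reverse the signs of $\theta$ and $v_1$. If $v_1=a$, the fiber of $x$ is exactly $\{x,\sigma x\}$.

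At such a pair, the equation $p_*(x)=p_*(x')$ has an invertible derivative in the unknowns $(v_1,x')$. Indeed, its second and third rows give $\delta v_1+\delta v_1'=0$ and $\delta v_1-\delta v_1'=0$. The other rows then force $\delta x'=0$.

Below, graphs are taken over the cube of half-width $3/2$ in the remaining variables.

**Statement 1.** Append $v_1v_2,\dots,v_1v_m$ to $p_*$, giving $n+m$ measurements. At $v=ae_1$ and $x'=\sigma x$, the aliasing equation has an invertible derivative in $(v,x')$. The new rows give $\delta v_i+\delta v_i'=0$ for $i\ge2$, and the old ones give $\delta v_i-\delta v_i'=0$.

By the implicit function theorem, every $C^1$-close sensor $p$ has a graph $W=\{v=\varphi(\theta,w)\}$ of aliased states, with $\varphi$ smooth and $C^1$-close to $ae_1$. The input

$$u_W=-\theta e_1+D\varphi\cdot(v_1,-w)$$

makes the dynamics tangent to $W$. It equals $\pi(0,-u_W,0)$, and $(0,-u_W,0)\in X$. Since $p$ embeds $W$, the assignment $p(x)\mapsto(0,-u_W(x),0)$ extends to a Lipschitz map $q_W:\mathbb R^k\to X$.

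Take any $\gamma$-accurate module, such as (2) with state labels and a sufficiently small bandwidth. The compact sets $p(W)$ and $p(\{x\in X:\operatorname{dist}(x,\mathcal A)\ge\gamma\})$ are disjoint. Using a cutoff, blend the module with $q_W$ so that it equals $q_W$ on the first set and is unchanged on the second.

The result is still $\gamma$-accurate. The point of $W$ with $\theta=0$ and $w=0$ lies in $\mathcal C_{1/2}$. Its trajectory follows $W$ with $\dot\theta\ge a/2$ until it leaves $\mathcal C$.

**Statement 2.** Every $p$ that is $C^1$-close to $p_*$ has a wall $v_1=\varphi(\theta,v_2,\dots,v_m,w)$, with $\varphi$ $C^1$-close to $a$. The fiber of each point $x$ of the wall is $\{x,x'\}$, with $x'$ close to $\sigma x$.

For small $\gamma$, the training states that contribute at $p(x)$ lie within $O(\gamma)$ of $x$ or of $x'$. By Riemann summation, the total weight near $x$ is

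$$\gamma^{-n}\Big(\int_{\mathbb R^n}\psi(Dp(x)\xi)\,d\xi+o(1)\Big),$$

uniformly on the wall. The same holds near $x'$.

For $p=p_*$ the two integrals are equal, because $\psi$ is radial and $p_*\circ\sigma$ is a reflection of $p_*$. Thus, for $p$ close to $p_*$ and small $c$ and $\gamma$, the input on the wall is as close as we wish to $\frac12(\pi(x)+\pi(\sigma x))$. The first component of this average is zero. Hence

$$\tfrac d{dt}(v_1-\varphi)\ge a/2\qquad\text{on the part of the wall where }\theta\ge a .$$

A trajectory starting in $\mathcal C$ with $\theta>a$ and $v_1>2a$ therefore stays above the wall while it is in $\mathcal C$. It has $\dot\theta\ge a/2$ throughout, so it leaves $\mathcal C$.

**Statement 3.** Take $p=(\theta,v_1^2,v_2,\dots,v_m,w)$. Consider the two states with $v_1=\pm\frac12$ and all other coordinates zero. They have small neighborhoods that $p$ maps diffeomorphically onto a common ball, and this persists under $C^1$-small perturbations. At corresponding points, the values of $\pi$ differ by at least $\frac12$. Any $\kappa$ errs by at least $\frac14$ at one of the two. Changing variables and integrating over the ball gives a positive lower bound independent of $\kappa$.

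**Statement 4.** Here subscripts denote coordinates. Take $\dot x_i=x_i+u_i$ for $i\le m$ and $\dot x_i=-x_i$ for $i>m$, on $X=[-2,2]^n$. Let

$$h=1-\|x\|^2,\qquad p=(x_2,\dots,x_n,\ x_1x_{m+1},\dots,x_1x_n)\in\mathbb R^{2n-m-1}.$$

The feedback $u_i=-2x_i$ is strictly safe for $h$ and for all nearby functions. Consider the $2n+1$ equations

$$h(x)=h(x')=0,\qquad p(x)=p(x'),\qquad L_gh(x)+\lambda L_gh(x')=0$$

in $(x,x',\lambda)$. They hold at $(e_1,-e_1,1)$.

Their linearization there first gives $\delta x_1=\delta x_1'=0$, and then $\delta\lambda=0$. For every $i\ge2$ it gives both $\delta x_i-\delta x_i'=0$ and $\delta x_i+\delta x_i'=0$. It is therefore invertible, and a solution persists for all $C^2$-close pairs $(h,p)$.

At this solution, $L_fh$ is close to $-2$ at both states. For every input $u$,

$$\dot h(x,u)+\lambda\,\dot h(x',u)=L_fh(x)+\lambda L_fh(x')<0 .$$

An output feedback applies the same input at $x$ and $x'$. The trajectory from at least one of them leaves $\mathcal C$ immediately. ∎
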